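# The Exact Price of Bounded Irregularities in Frame Sampling, and the Value of the Hunter–Rabbit Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Video analysis systems inspect a small, nearly periodic subset of the frames, and an attacker can try to hide content in the rest. Li and Wang gave a nearly periodic sampler that misses recurring content with exponentially small probability, but did not determine how much robustness near-periodicity must cost. We determine this cost for sparse attacks, including its leading constant. Suppose that every gap between samples must be within $t_p$ of the period $t$, and that the attacker occupies a duration $w$ of each period. As $w/t\to0$, uniformly in $t_p$, the optimal worst-case expected detection time is
$$(1+o(1))\Big(\frac tw+\frac{t}{2t_p}\ln\frac tw\Big)$$
periods. An explicit sampler attains this without knowing $w$. The proofs also apply to the hunter–rabbit game on the $n$-cycle, whose value was known up to constant factors. We show that the value is $(\frac12+o(1))\,n\ln n$, and that constant-speed sweeps cannot attain it.

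## 1 Introduction

Running a neural network on every frame of a video is expensive, so many services look at one frame per fixed period. Hosseini et al. [6] showed that a service with a predictable schedule can be fooled by editing only the frames it looks at. The same weakness lets unwanted content hide in the frames it skips. A random schedule removes this weakness, but tasks such as motion estimation and audio alignment need nearly even spacing.

Li and Wang [9] formalized this conflict. They require every gap to be within $t_p$ of a period $t$, and they forbid cumulative drift. In their sampler, 'jittering with reflection', the position of the sample within its period performs a reflected random walk. They prove that recurring content is missed with exponentially small probability, at a rate that depends on the mixing time of the walk. This leaves the main question about the trade-off unanswered: for a given irregularity, how quickly can hidden content be found?

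We answer this question for sparse attacks. If the content occupies a duration $w\ll t$ of each period, the optimal detection time is asymptotic to
$$\Lambda(w)=\frac tw+\frac{t}{2t_p}\ln\frac tw, \tag{1}$$
and the optimal exponent of the miss probability is asymptotic to $1/\Lambda(w)$. The first term in (1) is the time needed by independent sampling. The second is the price of regularity. It is negligible exactly when $w\ln(t/w)\ll t_p$. For $w=t_p=t/n$, jittering with reflection needs at least a constant times $n^2$ periods, while the optimum is about $\frac12n\ln n$.

The closest earlier work concerns pursuit and evasion. Adler et al. [1] studied a hunter who walks on an $n$-cycle and an unseen rabbit who jumps freely. They proved that the optimal capture time is $\Theta(n\log n)$. Babichenko et al. [2] analyzed the game with a Cauchy random walk for the rabbit and a random constant speed for the hunter, and related it to Kakeya sets. To our knowledge, neither the leading constant nor its existence was known. Kempe et al. [8] study nearly regular schedules in a different security game, in which the attacker chooses a single time interval.

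The sharp constant needs a new strategy on each side. Our attack starts from the Cauchy process and the first-hit argument of [1, 2]. We add a drift whose apparent velocity depends on the time scale and cycles through all velocities available to the sampler. The analysis uses the classical principle that a Lipschitz function is nearly affine at most scales [4], in a form that we prove.

Our sampler starts from the random velocity of [1, 2] and perturbs it at every dyadic scale, as in Lévy's construction of Brownian motion. We analyze it with an inequality that gains a factor of two over the second moment method. The same factor appears in Lyons's capacity bounds for percolation on trees [10], in Kolmogorov's estimate for critical branching processes, and in the Favard length of random Cantor sets [3]. Here it must be gained against an arbitrary adversarial set.

The results are asymptotic, and we do not optimize how small $w/t$ must be. The attacker knows the algorithm but does not observe its random choices.

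Section 2 proves both bounds in continuous time, and Section 3 transfers them to discrete frames. Section 4 treats the hunter–rabbit game, and Section 5 concludes.

## 2 The continuous version

We first state the requirements on a sampler. We then construct an attack that limits every admissible sampler, and finally give a sampler that reaches this limit.

### 2.1 Uniformity and randomness properties

Fix $0<t_p<t$. A *sampler* is a random sequence $A=\{a_0,a_1,\dots\}$ in $[0,\infty)$. The uniformity properties of [9] are:

- **U1.** Every gap $a_{i+1}-a_i$ lies in $[t-t_p,\,t+t_p]$.
- **U2.** For some real $o$, every $a_i$ is within $t/2$ of $it+o$.

Li and Wang also require a sampling density bounded below, and asymptotic independence of distant samples. Our sampler has the following stronger properties. Our lower bound assumes neither.

- **R1.** Every instant is sampled with probability density $1/t$.
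- **R2.** For some $q$, the sets $A\cap[0,x)$ and $A\cap[x+q,\infty)$ are independent for every $x$.

We call $[it,(i+1)t)$ *period* $i$. An *attack* is a Borel set $S\subset[0,\infty)$. If it is random, it is independent of $A$. With $\mu$ denoting Lebesgue measure, put
$$S_i=(S-it)\cap[0,t),\qquad w_i=\mu(S_i).$$
A *$w$-attack* has $w_i=w$ for all $i$. The *detection time* $\tau$ is the index of the first period that contains a point of $A\cap S$. Thus $\tau\ge m$ means that the first $m$ periods reveal nothing.

In the proofs of this section and in Algorithm 1, we take $t_p$ as the unit of time. Then $t_p=1<t$ and $\Lambda(w)=t/w+(t/2)\ln(t/w)$. The letter $C$ denotes constants that depend only on an accuracy parameter $\delta$.

### 2.2 Security limit and proof

We begin on a circle. Call a sequence $x_0,x_1,\dots$ in $\mathbb R/\ell\mathbb Z$ *slow* if consecutive terms are at distance at most $1$.

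**Lemma 1.** *For every $\eta\in(0,1)$ there is $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $0<w\le3$, there are random half-open arcs $Y_0,Y_1,\dots$ of length $w$ in $\mathbb R/\ell\mathbb Z$ such that, for every slow sequence and every integer $m\ge0$,*
$$\mathrm P(x_i\notin Y_i\text{ for all }i<m)\ge\exp\Big(-\eta-\frac{(1+\eta)m}{\ell/w+(\ell/2)\ln\ell}\Big).$$

*Proof.* Take $\delta\le1/20$ with $1/\delta$ an integer, and set
$$\kappa=\delta^3,\quad Q=2(1+\delta)/\kappa,\quad D=\delta^{-8},\quad B=D^{1/\delta},\quad M=B^Q.$$
Let $T=M^G$ be the largest power of $M$ not exceeding $\ell$. We construct one round $Y_0,\dots,Y_{T-1}$ and repeat it independently.

**Step 1: the arcs.** Let $\psi(z)=\delta^2/(\pi(\delta^4+z^2))$ be the Cauchy density of scale $\delta^2$. Since $|(\ln\psi)'|\le\delta^{-2}$, moving its argument by at most $\kappa$ changes it by a factor of at most $e^\delta$. Its mass outside $[-\delta,\delta]$ is at most $\delta$.

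Put $v_k=-1-\delta+\kappa\,(k\bmod Q)$. For $|z|\le1$ and any $Q$ consecutive values of $k$,
$$\frac1Q\sum_k\psi(z-v_k)\ge\frac{e^{-\delta}}{2(1+\delta)}\int_{-1-\delta}^{1+\delta}\psi(z-y)\,dy\ge\frac{1-3\delta}2. \tag{2}$$

Let $U$ be uniform on $[0,\ell)$. Let $\Gamma$ be the Cauchy process for which $\Gamma(s)/s$ has density $\psi$, and let $\Pi_1,\Pi_2,\dots$ be Poisson processes of rate one. Take all of these independent, and define
$$Z(s)=v_0s+\sum_{k=1}^{QG-1}(v_k-v_{k-1})B^k\,\Pi_k(s/B^k),$$
$$R(s)=U+\Gamma(s)+Z(s),\qquad Y_i=[R(i),R(i)+w)\bmod\ell .$$
The process $R$ has stationary independent increments.

For $0\le k<QG$, let $W_k$ be the set of integers in $[DB^k,B^{k+1}/D)$. These sets are disjoint, and
$$\sum_{s\in W_k}\frac1s\ge\ln\frac B{D^2}=(1-2\delta)\ln B. \tag{3}$$

Let $s\in W_k$. The terms of $Z(s)$ with index above $k$ all vanish, except with probability at most $2/D$. The remaining part has mean $v_ks$. As $|v_j-v_{j-1}|\le3$, its variance is at most $18B^ks\le18s^2/D$. Chebyshev's inequality gives
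$$\mathrm P\big(|Z(s)-v_ks|>\kappa s\big)\le2\delta^8+18\delta^2\le\delta .$$
Condition on $Z(s)$ and use the density of $\Gamma(s)$. For any real $z$, we find that the density of $R(s)-R(0)$ is at least
$$(1-4\delta)\,\psi(z-v_k)/s\quad\text{at every point within }2\kappa s\text{ of }zs. \tag{4}$$

**Step 2: slow sequences are nearly linear at most scales.** Lift $x_0,\dots,x_T$ to real numbers with $|x_{i+1}-x_i|\le1$. A *block of level $g$* is an interval $[jM^g,(j+1)M^g)\subset[0,T)$. Its *slope* is the increment of $x$ between its endpoints, divided by $M^g$. A block of level $g+1$ is *rough* if the slope of one of its $M$ sub-blocks of level $g$ differs from its own by more than $\kappa$.

For $0\le g<G$, say that $g$ is *good* for an index $i<T$ if both of the following hold:

- the block of level $g+1$ containing $i$ is not rough;
- $i$ is not among the last $M^{g+1}/D$ indices of that block.

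Call $i$ *typical* if at least $(1-2\delta)G$ values of $g$ are good for it. We claim that at most $CT/G^2$ indices are not typical.

Choose $i$ uniformly. Let $\mathcal B_g$ be the $\sigma$-field generated by its block of level $g$, and let $z_g$ be the slope of that block. Then $z_G,z_{G-1},\dots,z_0$ is a martingale in $[-1,1]$. Put $\beta_g=\mathrm E[(z_g-z_{g+1})^2\mid\mathcal B_{g+1}]$. Orthogonality of martingale increments gives $\mathrm E[\sum_{h\le g}\beta_h\mid\mathcal B_{g+1}]\le1$. Hence
$$\mathrm E\Big(\sum_g\beta_g\Big)^2\le2\sum_g\mathrm E\Big[\beta_g\sum_{h\le g}\beta_h\Big]\le2 .$$
If the block of level $g+1$ is rough, then $\beta_g\ge\kappa^2/M$. By Markov's inequality, $i$ lies in more than $\delta G$ rough blocks with probability at most $C/G^2$.

The second condition depends only on the $g$-th base-$M$ digit of $i$. It fails with probability $1/D\le\delta/2$, independently for different $g$. By Hoeffding's inequality, it fails more than $\delta G$ times with probability at most $e^{-\delta^2G/2}$. The claim follows.

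Now let $g$ be good for $i$, and let $z$ be the slope of the block of level $g+1$ containing $i$. Take $s\in W_k$ with $gQ\le k<(g+1)Q$. Then $DM^g\le s<M^{g+1}/D$, so $i+s$ lies in the same block. Splitting $[i,i+s)$ into whole sub-blocks and at most two partial ones gives
$$|x_{i+s}-x_i-zs|+w\le\kappa s+4M^g+3\le\kappa s+7s/D\le2\kappa s. \tag{5}$$

**Step 3: hits come in clusters.** Call $i$ a *hit* if $x_i\in Y_i$, and let $N$ count the hits in the round. Each index is a hit with probability $w/\ell$, so $\mathrm EN=Tw/\ell$.

Suppose the first hit is at a typical index $i$, and condition on $R$ up to time $i$. There is a hit at $i+s$ whenever $R(i+s)-R(i)$ lies in a certain interval of length $w$, all of whose points are within $w$ of $x_{i+s}-x_i$. For $s$ as in (5), this has probability at least $(1-4\delta)w\,\psi(z-v_k)/s$, by (4).

Sum over $s$ using (3), over $k$ using (2), and then over the good values of $g$. This gives
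$$\mathrm E[N\mid\text{first hit at }i]\ge1+(1-11\delta)\frac w2\ln T .$$
Applying the union bound to the indices that are not typical, we obtain
$$\mathrm P(N>0)\le\frac{Tw}\ell\Big(\frac1{1+(1-11\delta)(w/2)\ln T}+\frac C{G^2}\Big).$$
We have $\ln T\ge\ln\ell-\ln M$ and $1+(w/2)\ln\ell\le CG$. So for large $\ell$, uniformly in $w\le3$,
$$\mathrm P(N>0)\le\alpha:=\frac{T}{(1-12\delta)\big(\ell/w+(\ell/2)\ln\ell\big)}.$$

The rounds are independent, so the probability in the lemma is at least $(1-\alpha)^{1+m/T}$. Since $\alpha\le C/\ln\ell$, the lemma follows by taking $\delta$ small and then $\ell_0$ large. ∎

**Theorem 1.** *For every $\eta\in(0,1)$ there is $p_0>0$ with the following property. If $0<t_p<t$ and $0<w\le p_0t$, there is a random $w$-attack such that every sequence satisfying U1 and U2 has*
$$\mathrm P(\tau\ge m)\ge\exp\Big(-\eta-\frac{(1+\eta)m}{\Lambda(w)}\Big)\qquad\text{for all integers }m\ge0 .$$

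*Proof.* Put $p=w/t$ and $L=\ln(1/p)$. All $o(1)$ terms refer to $p_0\to0$.

First suppose $wL\le\eta$, so that $p\le(1+\eta/2)/\Lambda(w)$. Regard each period as a circle, and place an independent uniform half-open arc of length $w$ in it. By U2, each period contains at most two samples, and the first $m$ periods contain at most $m+1$. Hence
$$\mathrm P(\tau\ge m)\ge\exp\big(-(m+1)p/(1-2p)\big),$$
which suffices for small $p_0$.

From now on $wL>\eta$, so $t\ge\eta e^L/L\to\infty$. Call $[it+1,(i+1)t-1)$ the *core* of period $i$. Join its ends to form a circle of length $\ell=t-2$, with the joint at $0$. Extend $A$ backwards by $a_{-j}=a_0-jt$, which can only help detection. By U1, a core contains at most one sample. Let $x_i$ be its position on the circle, and put $x_i=0$ if core $i$ is empty.

This sequence is slow. Suppose core $i$ contains $a_j$. Then $a_{j+1}$ lies in period $i+1$, within $1$ of $a_j+t$. If it lies in the core, the step has length at most $1$. Otherwise $x_i$ is within $1$ of $0$, and core $i+1$ is empty because $a_{j+2}\ge(i+2)t-1$. Similarly, if core $i$ is empty and core $i+1$ contains $a_j$, then considering $a_{j-1}$ shows that $x_{i+1}$ is within $1$ of $0$. Two empty cores give a step of length zero.

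If $w\le3$, attack with the arcs of Lemma 1 for accuracy $\eta/3$. Since $\ln t\ge L-\ln(L/\eta)$, we have $\ell/w+(\ell/2)\ln\ell\ge(1-o(1))\Lambda(w)$, and the bound follows.

If $w>3$, put $h=\lceil w\rceil$. The sequence $(x_{jh}/h)_j$ is slow on a circle of length $\ell'=\ell/h\to\infty$. Take arcs $Y'_j$ of length $3$ on that circle from Lemma 1, again for accuracy $\eta/3$. For $jh\le i<(j+1)h$, attack period $i$ with a half-open arc of length $w$ inside the middle third of $hY'_j$. Detection in period $i$ then implies $x_{jh}/h\in Y'_j$. The first $m$ periods involve at most $m/h+1$ values of $j$, and
$$h\cdot\frac{\ell'}2\ln\ell'\ge(1-o(1))\frac{tL}2\ge(1-o(1))\Lambda(w).$$
The bound follows in this case too. ∎

### 2.3 Flickering with reflection

Our sampler moves a phase around a circle of length $2t$ and folds that circle onto $[0,t]$ by the map
$$\varphi(x)=\operatorname{dist}(x,2t\mathbb Z).$$
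In each round the phase travels to a fresh uniform point. On the way, its velocity flickers slightly at every time scale.

Fix $\delta\in(0,1/20]$. Let $T$ be the power of two in $[t/\delta,2t/\delta)$. Let $V$ be the largest multiple of $t/T$ not exceeding $1-2\delta$, so that $V>1-3\delta$. Put
$$\sigma_h=\delta^2(h+1)^{-2/3}.$$

*Round* $r$ is the interval $[rT,(r+1)T)$. Repeated halving turns it into a binary tree of dyadic intervals, with leaves $[i,i+1)$ for the indices $i$ of the round. An interval $J$ of depth $h$ has length $|J|=T2^{-h}$. Its left and right halves are $J_0$ and $J_1$, and its tent function is $\Delta_J(s)=\operatorname{dist}(s,\mathbb R\setminus J)$.

> **Algorithm 1: Flickering with reflection (continuous version)**
>
> **Input:** The period $t$, in units of $t_p$, and the accuracy $\delta$.
>
> **Output:** The timestamps $a_0,a_1,\dots$
>
> Draw $\Theta_0\sim\mathrm{Unif}([0,2t))$. For $r=0,1,\dots$, using fresh independent draws:
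>
> 1. Draw $v\sim\mathrm{Unif}([-V,V])$ and set $\Theta_{r+1}=\Theta_r+vT\bmod2t$.
> 2. For each dyadic interval $J$ of round $r$, of depth $h$, draw $\xi_J\sim\mathrm{Unif}([-\sigma_h,\sigma_h])$.
> 3. Set $e_J=0$ at the root, $e_{J_0}=e_J+\xi_J$ and $e_{J_1}=e_J-\xi_J$. Call $J$ *active* if $|e_I|\le\delta$ for all $I\supseteq J$ in the tree.
> 4. On the round, set $X(s)=\Theta_r+v(s-rT)+\sum_{J\text{ active}}\xi_J\Delta_J(s)$.
> 5. For each index $i$ of the round, output $a_i=it+\varphi(X_i)$, where $X_i=X(i+\frac12)$.

A depth-first traversal uses $O(1)$ amortized operations per sample and stores $O(\log T)$ numbers.

The analysis rests on a general inequality. Consider a finite rooted tree in which each internal node $J$ has two children $J_0,J_1$. Each node carries a random label, there is one further label $\zeta$, and all labels are independent. Each leaf $i$ has a weight $c_i>0$ and an event $E_i$. This event is determined by $\zeta$ and the labels on the path from the root to $i$, inclusive.

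Let $\mathcal F_J$ be generated by $\zeta$ and the labels of the proper ancestors of $J$. Writing $i\in J$ for the leaves below $J$, put
$$m_J=\sum_{i\in J}c_i\,\mathrm P(E_i\mid\mathcal F_J),\qquad u_J=\mathrm P\Big(\bigcup_{i\in J}E_i\Bigm|\mathcal F_J\Big).$$

**Lemma 2.** *With the convention $0/0=0$,*
$$\frac{\big(\sum_ic_i\mathrm P(E_i)\big)^2}{\mathrm P(\bigcup_iE_i)}\le\sum_{i\le j}c_ic_j\mathrm P(E_i\cap E_j)+\sum_{J\text{ internal}}\mathrm E\big[m_{J_0}m_{J_1}(u_{J_0}+u_{J_1})\big].$$

The usual second moment bound counts each pair $i<j$ twice. Here each pair is counted once, at the cost of a third-order term.

*Proof.* Let $u_0,u_1\in(0,1]$ and $m_0,m_1\ge0$, and put $u=1-(1-u_0)(1-u_1)$. By the inequality of arithmetic and geometric means,
$$\frac{m_0^2}{u_0}+\frac{m_1^2}{u_1}-\frac{m_0^2+m_1^2}u=\frac1u\Big(m_0^2\frac{u_1(1-u_0)}{u_0}+m_1^2\frac{u_0(1-u_1)}{u_1}\Big)\ge\frac{2m_0m_1\sqrt{1-u}}u .$$
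Moreover,
$$\frac{2(1-\sqrt{1-u})}u=\frac2{1+\sqrt{1-u}}\le\frac2{2-u}\le1+u\le1+u_0+u_1.$$
Together these give
$$\frac{(m_0+m_1)^2}u\le\frac{m_0^2}{u_0}+\frac{m_1^2}{u_1}+m_0m_1(1+u_0+u_1). \tag{6}$$
This also holds when $u_0=m_0=0$ or $u_1=m_1=0$.

Given $\mathcal F_{J_0}=\mathcal F_{J_1}$, the two subtrees below $J$ are independent. Therefore
$$m_J=\mathrm E[m_{J_0}+m_{J_1}\mid\mathcal F_J],\qquad u_J=\mathrm E[1-(1-u_{J_0})(1-u_{J_1})\mid\mathcal F_J].$$
Put $\Phi_J=\mathrm E[m_J^2/u_J]$. The conditional Cauchy–Schwarz inequality and (6) give
$$\Phi_J\le\Phi_{J_0}+\Phi_{J_1}+\mathrm E\big[m_{J_0}m_{J_1}(1+u_{J_0}+u_{J_1})\big].$$
Conditional independence also gives $\mathrm E[m_{J_0}m_{J_1}]=\sum_{i\in J_0,\,j\in J_1}c_ic_j\mathrm P(E_i\cap E_j)$. At a leaf, $\Phi_i=c_i^2\mathrm P(E_i)$.

Summing over the tree bounds $\Phi_{\rm root}$ by the right side of the lemma. By Cauchy–Schwarz, the left side is at most $\Phi_{\rm root}$. ∎

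The next theorem allows the sets $S_i$ to have any shape and different measures. We put $1/\Lambda(0)=0$.

**Theorem 2.** *Algorithm 1 satisfies U1, U2, R1 and R2. For every $\eta\in(0,1)$ there is $p_0>0$, independent of $t$ and $t_p$, such that with $\delta=\eta/20$,*
$$\mathrm P(A\cap S=\emptyset)\le\exp\Big(-(1-\eta)\sum_i\frac1{\Lambda(w_i)}\Big)$$
*for every attack $S$ with $w_i\le p_0t$ for all $i$.*

*Proof.* **Step 1: the four properties.** Away from its breakpoints, $X$ has slope $v+e_J\pm\xi_J$, where $J$ is the smallest active interval containing the point. Hence
$$|X'-v|\le2\delta,\qquad|X'|\le1. \tag{7}$$
The phase is continuous modulo $2t$ across rounds, and $\varphi$ is $1$-Lipschitz with values in $[0,t]$. This gives U1, and U2 with $o=t/2$.

The length $2VT$ is a multiple of $2t$, so $vT$ is uniform modulo $2t$. Thus $\Theta_0,\Theta_1,\dots$ are independent and uniform. Each $X_i$ is uniform modulo $2t$, independently of $v$ and the $\xi_J$ of its round, which gives R1. Also, $\Theta_{r+2}$ is independent of all draws in rounds $0,\dots,r$. This gives R2 with $q=3Tt$.

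**Step 2: the hits that we count.** Let $L_*=\ln(1/p_0)\ge1$. For $w_i>0$ define
$$L_i=\ln\frac t{w_i},\qquad\theta_i=\Big(\frac1{w_i}+\frac{L_i}2\Big)^{-1},\qquad c_i=\max\Big\{\delta,\frac{\theta_i}{w_i}\Big\},\qquad\lambda_i=\frac{\theta_i}{c_iw_i}.$$
Then $\theta_i/t=1/\Lambda(w_i)$, $\theta_i\le2/L_i\le2/L_*$ and $\lambda_i\le1$.

For the analysis only, give each index $i$ an independent coin with success probability $\lambda_i$. Let $E_i$ be the event that this coin succeeds, the leaf $i$ is active, $|v|\ge3\delta$, and $\varphi(X_i)\in S_i$. On $E_i$ we have $a_i\in S$. If $w_i=0$, set $E_i=\emptyset$ and omit $i$ from all sums.

Fix a round. Until Step 5, all indices belong to it. Put $\rho=\sum_i\theta_i/t$. Lemma 2 applies with $\zeta=(\Theta_r,v)$ and labels $\xi_J$, with the coins included in the leaf labels.

By Kolmogorov's maximal inequality, a given leaf is inactive with probability at most $\delta^{-2}\sum_h\sigma_h^2/3\le\delta$. Also $\mathrm P(|v|<3\delta)\le4\delta$. Hence
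$$(1-5\delta)\,\theta_i/t\le c_i\mathrm P(E_i)\le\theta_i/t. \tag{8}$$

**Step 3: pairs.** Let $s=j-i>0$. Given the $\xi_J$, the increment $X_j-X_i$ equals $sv$ plus a constant. By (7), its law restricted to $\{|v|\ge3\delta\}$ has density at most $1/(2Vs)$ and is supported on $\{\delta s\le|z|\le s\}$. Since $X_i\bmod 2t$ is uniform and independent of $v$ and the $\xi_J$, and $\varphi$ is even,
$$\mathrm P(E_i\cap E_j)\le\frac{\lambda_i\lambda_j}{2Vst}\int_{S_i}\int_{S_j}\nu_s(x,y)\,dy\,dx,$$
where $\nu_s(x,y)$ counts the points $z\in\varphi^{-1}(y)$ with $\delta s\le|z-x|\le s$.

If $s<t$, the only candidates for $z$ are $y$, $-y$ and $2t-y$. At most one of the last two qualifies, because their distances from $x$ add up to $2t$. If $y$ and $-y$ both qualify, then $\max\{x,y\}\in[\delta s,s]$. If $y$ and $2t-y$ both qualify, then $\max\{t-x,t-y\}\in[\delta s,s]$. If instead $t\le s\le T$, then $\nu_s\le2(s/t+1)\le5/\delta$.

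For $s<t$, let $\chi_s(x)$ be the indicator that $x$ or $t-x$ lies in $[\delta s,s]$. For $s\ge t$, let $\chi_s(x)=5/\delta$. Then
$$\nu_s(x,y)\le1+\chi_s(x)+\chi_s(y),\qquad\sum_{s=1}^T\frac{\chi_s(x)}s\le C .$$
Let $\bar\chi_s(i)$ be the average of $\chi_s$ over $S_i$. We also have the trivial bound $\mathrm P(E_i\cap E_j)\le\lambda_i\lambda_j\min\{w_i,w_j\}/t$. Combining the two bounds,
$$c_ic_j\mathrm P(E_i\cap E_j)\le\frac{\theta_i\theta_j}t\min\Big\{\frac{1+\bar\chi_s(i)+\bar\chi_s(j)}{2Vs},\ \frac1{w_i},\ \frac1{w_j}\Big\}. \tag{9}$$

Sum (9) over $i<j$. The terms with $\bar\chi$ contribute at most $C\rho\max_j\theta_j\le C\rho/L_*$. For the rest, the inequality $\theta_i\theta_j\le(\theta_i^2+\theta_j^2)/2$ gives the bound
$$\sum_i\frac{\theta_i^2}t\sum_{s=1}^T\min\Big\{\frac1{2Vs},\frac1{w_i}\Big\}\le\sum_i\frac{\theta_i^2}t\Big(\frac{L_i}{2V}+C\Big).$$
By (8), the diagonal terms satisfy $c_i^2\mathrm P(E_i)\le(\theta_i/t)(\theta_i/w_i+\delta)$. Since $\theta_i(1/w_i+L_i/2)=1$ and $1/V\le1+4\delta$, we conclude that
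$$\sum_{i\le j}c_ic_j\mathrm P(E_i\cap E_j)\le(1+5\delta+C/L_*)\,\rho. \tag{10}$$

**Step 4: the third-order term.** This is where the flicker is needed. For a dyadic interval $I\ni i$ of depth $h$, put $d_I(i)=\Delta_I(i+\frac12)+\frac12$, a positive integer. We claim that
$$c_i\mathrm P(E_i\mid\mathcal F_I)\le\theta_i\min\Big\{\frac2{\sigma_hd_I(i)},\ \frac1{w_i}\Big\},\qquad u_I\le\frac{m_I}\delta. \tag{11}$$

On $E_i$, every interval containing $i$ is active. So $X_i$ equals the value $\widetilde X_i$ obtained by including all tents in line 4 of the algorithm. Given everything except $\xi_I$, the variable $\widetilde X_i$ is uniform on an interval whose length is between $\sigma_hd_I(i)$ and $2t$. Such an interval meets $\varphi^{-1}(S_i)$ in measure at most $2w_i$. Together with the coin, this gives the first term of the minimum. The coin alone gives the second. The bound on $u_I$ follows from the union bound and $c_i\ge\delta$.

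Fix an internal node $J$ of depth $h$. For $i\in J$, let $I$ be the half of $J$ containing $i$, and write
$$q_i=c_i\mathrm P(E_i\mid\mathcal F_I),\qquad d_i=d_I(i),\qquad f_i=\theta_i\min\{1,|J|/w_i\}.$$
The term of $J$ in Lemma 2 is
$$\sum_{i\in J_0,\,j\in J_1}\mathrm E\big[q_iq_j(u_{J_0}+u_{J_1})\big].$$
For such a pair, $\mathrm E[q_iq_j]=c_ic_j\mathrm P(E_i\cap E_j)$ and $j-i\ge\max\{d_i,d_j\}$. Call an index $i$ *wide* if $w_i>|J|$, and *narrow* otherwise.

For pairs containing a wide index, use $u_{J_0}+u_{J_1}\le2$ and (9). Each pair is separated at exactly one node $J$. The total over all nodes is therefore at most
$$2\sum_i\ \sum_{j:\,0<|j-i|<w_i}\frac{\theta_i\theta_j}{tw_i}\le\frac{8\rho}{L_*}. \tag{12}$$

For narrow $i\in J_0$ and $j\in J_1$, use $u_{J_0}+u_{J_1}\le\delta^{-1}\sum_{k\in J}q_k$. Let $d'\le d''$ be the two largest of $d_i,d_j,d_k$. We claim that
$$\mathrm E[q_iq_jq_k]\le\frac C{t\sigma_{h+1}}\cdot\frac{f_if_jf_k}{d'd''}. \tag{13}$$
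By (9), $\mathrm E[q_iq_j]\le Cf_if_j/(t\max\{d_i,d_j\})$. There are two cases.

- If $k$ is wide, then (11) gives $q_k\le f_k/|J|$. Now (13) follows from $|J|\ge d''$ and $\max\{d_i,d_j\}\ge d'$.
- If $k$ is narrow, assume by symmetry that $k\in J_0$. After exchanging $i$ and $k$ if necessary, $d_k\ge d_i$. Then (11) gives $q_k\le2f_k/(\sigma_{h+1}d_k)$, and $d_k\max\{d_i,d_j\}=d'd''$.

To sum (13), we use Hardy's inequality [5]. It states that the operator $(\mathcal HF)_b=b^{-1}\sum_{a=1}^bF_a$ has norm at most $p/(p-1)$ on $\ell^p$ for $p>1$. Put $F_a=\sum_{i\in J:\,d_i=a}f_i$, a sum of at most four terms. Hölder's and Hardy's inequalities give
$$\sum_{i,j,k\in J}\frac{f_if_jf_k}{d'd''}\le6\sum_{a\le b\le c}\frac{F_aF_bF_c}{bc}=6\big\langle F,\mathcal H(F\cdot\mathcal HF)\big\rangle\le27\|F\|_3^3\le C\sum_{i\in J}f_i^3 .$$
Since $\log_2(T/w_i)\le CL_i$, the narrow pairs of all nodes contribute at most
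$$\frac Ct\sum_i\theta_i^3\sum_{h\ge0}(h+2)^{2/3}\min\Big\{1,\frac{T2^{-h}}{w_i}\Big\}^3\le\frac Ct\sum_i\theta_i^3L_i^{5/3}\le C\rho L_*^{-1/3}. \tag{14}$$

Inserting (8), (10), (12) and (14) into Lemma 2 yields
$$\mathrm P\Big(\bigcup_iE_i\Big)\ge\big(1-15\delta-CL_*^{-1/3}\big)\rho. \tag{15}$$

**Step 5: joining the rounds.** Write $\rho_r$ for the value of $\rho$ in round $r$. Let $K_r$ be the conditional probability, given $\Theta_r$ and $\Theta_{r+1}$, that some $E_i$ of round $r$ occurs. Then (15) bounds $\mathrm EK_r$ from below.

To bound $\mathrm EK_r^2$, let $I$ be the root of the round. At most $2d$ indices have $d_I(i)\le d$. By (8) and (11),
$$\mathrm Em_I^2\le2\sum_k\frac{2\theta_k}{\sigma_0d_I(k)}\sum_{i:\,d_I(i)\le d_I(k)}\frac{\theta_i}t\le\frac{C\rho_r}{L_*}.$$
Since $K_r$ is a conditional expectation of $u_I\le m_I/\delta$, it follows that $\mathrm EK_r^2\le C\rho_r/L_*$.

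Given all the $\Theta_r$, the rounds are independent. The variables $K_r$ with even $r$ are mutually independent, as are those with odd $r$. Apply Cauchy–Schwarz between these two groups. For every $n$,
$$\mathrm P(A\cap S=\emptyset)\le\mathrm E\prod_{r<n}(1-K_r)\le\prod_{r<n}\big(\mathrm E(1-K_r)^2\big)^{1/2}\le\exp\Big(-\sum_{r<n}\big(\mathrm EK_r-\tfrac12\mathrm EK_r^2\big)\Big).$$
Each summand in the exponent is at least $(1-15\delta-CL_*^{-1/3})\rho_r$. Choose $p_0$ so that $CL_*^{-1/3}\le\eta/4$, and let $n\to\infty$. ∎

**Corollary 1.** *As $w/t\to0$, uniformly in $t_p\in(0,t)$,*
$$\inf_A\ \sup_S\ \mathrm E\tau=(1+o(1))\,\Lambda(w).$$
*Here $S$ ranges over $w$-attacks and $A$ over samplers satisfying U1 and U2. The same holds if R1 and R2 are also required.*

*Proof.* Apply Theorem 2 to $S\cap[0,mt)$ and sum over $m\ge1$. This gives $\mathrm E\tau\le\Lambda(w)/(1-\eta)$ for Algorithm 1. Summing Theorem 1 and using Fubini's theorem shows that every sampler has a fixed $w$-attack with $\mathrm E\tau\ge e^{-\eta}(\Lambda(w)/(1+\eta)-1)$. Finally, $\Lambda(w)\ge t/w\to\infty$. ∎

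For comparison, run jittering with reflection [9] against the attack $S_i=[0,w)$, with $w\le t/4$. Its phase starts in $[3t/8,5t/8]$ with probability $1/4$. Until its first reflection, it takes independent symmetric steps of size at most $t_p$. By Kolmogorov's inequality, with probability at least $1/2$ it moves less than $t/8$ during the first $\lfloor t^2/(128t_p^2)\rfloor$ steps. Its worst-case detection time is therefore at least quadratic in $t/t_p$.

## 3 The discrete version

Real videos have integer frame numbers. Both bounds carry over without loss.

### 3.1 Uniformity and randomness properties

Now $t$, $t_p$ and all $a_i$ are integers, with $1\le t_p<t$. Properties U1, U2 and R2 are unchanged, and R1 says that each frame is sampled with probability $1/t$. An attack is a set of frames, and $w_i$ counts its frames in period $i$.

### 3.2 Security limit

**Theorem 3.** *Theorem 1 holds in the discrete version, for integers $w$ with $1\le w\le p_0t$.*

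*Proof.* Return to the original units of time. In each period, the attack of Theorem 1 is a half-open arc of length $w$ on a circle made from an interval with integer endpoints. The arc therefore contains exactly $w$ integers. Attack these frames. An integer sequence hits them exactly when it hits the continuous attack. ∎

### 3.3 Flickering with reflection

> **Algorithm 2: Flickering with reflection (discrete version)**
>
> Run Algorithm 1, express its timestamps in frames, and output $\lfloor a_0\rfloor,\lfloor a_1\rfloor,\dots$

**Theorem 4.** *Theorem 2 and Corollary 1 hold in the discrete version, with Algorithm 2 in place of Algorithm 1.*

*Proof.* Rounding down preserves U1 because $t\pm t_p$ are integers. It keeps the $i$-th sample in $[it,(i+1)t]$, which gives U2. That sample is uniform on the frames of period $i$, which gives R1, and R2 is inherited. Finally, $\lfloor a_i\rfloor\in S$ exactly when $a_i\in S+[0,1)$, and this set has measure $w_i$ in period $i$. Theorem 2 now gives the miss bound, and the corollary follows as before, using Theorem 3. ∎

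## 4 An example: the hunter and the rabbit

In the game of [1, 2], a hunter and a rabbit choose starting vertices of a graph and then move simultaneously without seeing each other. The hunter stays or moves to a neighbor, and the rabbit jumps to any vertex. The capture time $\tau$ is the first time they occupy the same vertex. The value of the game is the minimax value of $\mathrm E\tau$.

**Theorem 5.** *On the cycle and on the path with $n$ vertices, the value of the hunter–rabbit game is*
$$\big(\tfrac12+o(1)\big)\,n\ln n .$$
*More precisely, fix $\eta\in(0,1)$ and let $n$ be large. For all integers $m\ge0$ simultaneously, the rabbit can guarantee the first inequality below and the hunter can guarantee the second:*
$$\exp\Big(-\eta-\frac{(2+\eta)m}{n\ln n}\Big)\le\mathrm P(\tau\ge m)\le\exp\Big(-\frac{(2-\eta)m}{n\ln n}\Big).$$

*Proof.* Take $t=n$ and $t_p=w=1$, so that $\Lambda(w)=n+\frac12n\ln n$. On the path, a hunter at $x_i\in\{0,\dots,n-1\}$ corresponds to the samples $a_i=in+x_i$, and the rabbit corresponds to a $1$-attack. Theorems 3 and 4 give both inequalities.

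On the cycle, the hunter uses her strategy for the path. The rabbit applies Lemma 1 with $\ell=n$ and $w=1$, and sits at the unique integer in $Y_i$. Summing over $m$ gives the value. ∎

The hunters of [1, 2] are built from sweeps at a random constant speed. We show that no choice of speeds makes such sweeps optimal. Call a hunter on the cycle *sweeping* if her path always splits into consecutive stretches of at least $n$ steps, on each of which her position is $\lfloor y+vi\rfloor\bmod n$. The numbers $y\in\mathbb R$ and $v\in[-1,1]$ may depend on the stretch.

**Theorem 6.** *The rabbit has a strategy that gives*
$$\mathrm E\tau\ge\big(\tfrac12-o(1)\big)\,n\log_2n$$
*against every sweeping hunter. This exceeds the value of the game by a factor tending to $1/\ln2\approx1.44$.*

*Proof.* The rabbit follows a Perron tree, in the binary form used by Keich [7]. He plays independent rounds of length $T=2^H$, where $n/(2\ln n)<T\le n/\ln n$. Put
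$$h=\lceil2\log_2H\rceil,\qquad\gamma=\frac2{H-1-h},\qquad b_k=-1+(k-h)\gamma .$$
Write the time within a round as $i=\sum_{k<H}\epsilon_k2^k$ with $\epsilon_k\in\{0,1\}$, and put $R_i=\sum_k\epsilon_k2^kb_k$. The rabbit sits at $\lfloor U+R_i\rfloor\bmod n$, where $U$ is uniform on $[0,n)$ and is drawn afresh in each round.

Any $v\in[-1,1]$ can be written as $b_j+\beta\gamma$ with $h\le j\le H-2$ and $0\le\beta\le1$. Then
$$\sum_{k\le j+1}2^k|b_k-v|\le2^j\gamma\Big(2(1-\beta)+\sum_{l\ge0}2^{-l}(l+\beta)\Big)=2^{j+2}\gamma .$$
Group the times $i$ by their digits above position $j+1$. This covers the numbers $R_i-vi$ by $T/2^{j+2}$ intervals of length $2^{j+2}\gamma$.

Capture by the line $y+vi$ requires $y-U$ to be within $1$ of one of these intervals, modulo $n$. Its probability is at most
$$\alpha:=\frac Tn\big(\gamma+2^{-h}\big)=(1+o(1))\frac{2T}{n\log_2n}.$$

Fix the hunter's path. Each round meets at most two stretches, and at most $K/\ln n$ of the first $K$ rounds meet two. Since $\alpha\to0$, the rabbit survives $K$ rounds with probability at least $\exp(-(1+o(1))K\alpha)$, uniformly in $K$ and in the path. Summing over $K$ gives $\mathrm E\tau\ge(1-o(1))T/\alpha$. ∎

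## 5 Conclusions

Against sparse recurring content, bounding the irregularity of a sampler by $t_p$ raises the optimal detection time from $t/w$ to $t/w+\frac{t}{2t_p}\ln\frac tw$, up to a factor $1+o(1)$. Flickering with reflection attains this time to any prescribed accuracy, for all sufficiently sparse attacks at once. It does so with a constant sampling density and a finite range of dependence. The same proofs give the asymptotic value of the hunter–rabbit game on cycles and paths.
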